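# A Local Linear Dual for Marginal MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual representation of marginal MAP due to Liu and Ihler contains a global conditional entropy. Even on a tree, this entropy need not decompose or be concave. We give a dual that is linear and local on every junction tree, wherever the max and sum variables lie. It is exact, and it computes the convex conjugate of the marginal MAP value. Restricted to an explicit grid, it becomes a linear program of size $O_d\big(mb\,(m/\epsilon)^{(d-1)/2}\big)$ with additive error at most $\epsilon$ for all potentials at once. Here $m$ is the number of bags, and each bag has at most $b$ max configurations and $d$ sum configurations. One pass of messages solves the program. The exponent is optimal up to an additive constant among all linear programs, and its leading coefficient is optimal among all algorithms under the strong exponential time hypothesis. On loopy pairwise models we obtain upper bounds that dominate the tree-reweighted and decomposition bounds.

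## 1 INTRODUCTION

Variational methods express inference in a graphical model as an optimization over marginals. For *max-inference* and *sum-inference*, this optimization is convex and decomposes over any junction tree. Most convex relaxations for loopy graphs are built on that fact.

*Marginal MAP* sums out some variables and then maximizes over the others. It is NP-hard even on trees with boundedly many states per variable (de Campos, 2011). Liu and Ihler (2011, Theorem 4.1) gave it a variational form, with a conditional entropy in place of the entropy. Their form does not decompose over a general junction tree. The convex relaxations derived from it use subgraphs in which the sum variables can be eliminated first, and their error can grow linearly with the size of a forest.

This paper strengthens their theorem. We optimize over *distributions of beliefs* in each bag, and require neighboring beliefs to agree in conditional expectation. The resulting dual is exact, linear and local on any junction tree, and an explicit finite part of it is accurate uniformly in the potentials (Theorem 4.1). For bounded treewidth and bounded domains this part has polynomial size. To our knowledge, it is the first convex dual for marginal MAP with these properties. We then solve it by message passing (Section 5), prove lower bounds for its exponent (Section 6), and apply it to loopy graphs (Section 7).

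## 2 BACKGROUND

Let $x=(x_i)_{i\in V}$ have finite domains $\mathcal X_i$, and let $\theta(x)=\sum_{\alpha\in\mathcal I}\theta_\alpha(x_\alpha)$ with real tables $\theta_\alpha$. We write $q_U$ for the marginal of a distribution $q$ on $x_U$, $H$ for entropy, and $D$ for KL divergence. Logarithms are natural. The symbol $c_d$ denotes a positive constant that depends only on $d$ and may change between occurrences.

### 2.1 JUNCTION TREES

A junction tree is a tree with $m$ nodes $t$, each carrying a bag $C_t\subseteq V$. The bags containing any given variable form a nonempty subtree, and each $\alpha$ is assigned to a bag $C_{t(\alpha)}\supseteq\alpha$. Let $\theta_t$ be the sum of the tables assigned to $t$. Fix a root $r$, put $S_r=\emptyset$, and put $S_s=C_s\cap C_{\mathrm{pa}(s)}$ for $s\ne r$.

We assume that of any two adjacent bags, one contains the other. Inserting the separators as bags achieves this and at most doubles $m$.

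We also permit hard constraints. Each bag has a set $\Omega_t$ of allowed configurations, by default all of them. The set $\Omega=\{x: x_{C_t}\in\Omega_t\text{ for all }t\}$ is assumed nonempty. All sums over $x$ and all joint distributions are restricted to $\Omega$, and $p(x;\theta)\propto\exp\theta(x)$.

### 2.2 SUM- AND MAX-INFERENCE

The marginal polytope $\mathbb M$ consists of the vectors $\tau=(q_\alpha)_{\alpha\in\mathcal I}$ that arise from joint distributions $q$. The classical duals are

$$\log\sum_x\exp\theta(x)=\max_{\tau\in\mathbb M}\{\langle\theta,\tau\rangle+H(q_\tau)\},\qquad \max_x\theta(x)=\max_{\tau\in\mathbb M}\langle\theta,\tau\rangle,$$

where $q_\tau$ has maximum entropy among distributions with marginals $\tau$. Both can be written using only bag marginals that agree on the separators (Wainwright and Jordan, 2008).

A pairwise model on $G=(V,E)$ has $\mathcal I=V\cup E$. Its polytope $\mathbb L(G)$ of consistent node and edge marginals contains $\mathbb M$, with equality on forests.

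## 3 MARGINAL MAP

Partition $V$ into sum nodes $A$ and max nodes $B$. The marginal MAP value is

$$\Phi_{AB}(\theta)=\max_{x_B}Q(x_B;\theta),\qquad Q(x_B;\theta)=\log\sum_{x_A}\exp\theta(x).$$

We measure a junction tree by $m$ and two further numbers:

- $b$ is the largest number of configurations of the max variables in a bag.
- $d$ is the largest number of elements of an $\Omega_t$ that share the same values of the max variables.

Without hard constraints, $d$ is the largest number of configurations of the sum variables in a bag.

Liu and Ihler (2011, 2013) proved that

$$\Phi_{AB}(\theta)=\max_{\tau\in\mathbb M}\{\langle\theta,\tau\rangle+H(x_A|x_B;q_\tau)\}.\tag{1}$$

Their proof rests on an identity valid for every $q$:

$$\mathbb E_q\theta(x)+H(x_A|x_B;q)=\mathbb E_qQ(x_B;\theta)-\mathbb E_qD\big(q(\cdot|x_B)\,\|\,p(\cdot|x_B;\theta)\big).$$

The right side is at most $\Phi_{AB}(\theta)$, with equality for $q=p(\cdot|x_B^*;\theta)$ when $x_B^*$ is optimal.

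The same identity identifies the convex conjugate of $\Phi_{AB}$. For $\tau\in\mathbb M$, define

$$\bar H(\tau)=\max\{H(x_A|x_B;q): q\text{ has marginals }\tau\}.\tag{2}$$

Conditional entropy is continuous and concave in $q$, so $\bar H$ is upper semicontinuous and concave. The identity and Fenchel–Moreau duality give

$$\Phi_{AB}(\theta)=\max_{\tau\in\mathbb M}\{\langle\theta,\tau\rangle+\bar H(\tau)\},\qquad \bar H(\tau)=\inf_\theta\{\Phi_{AB}(\theta)-\langle\theta,\tau\rangle\}.\tag{3}$$

The entropy in (1) differs from $\bar H$ in general, since it need not be concave in $\tau$ (Section 8). Both are defined through a full joint distribution. Our aim is a local description of $\bar H$.

Earlier convex approaches replace the entropy by an upper bound. Examples are the tree-reweighted (TRW) bound of Liu and Ihler and the decomposition bound of Ping et al. (2015).

Outside the variational framework, de Campos (2011) gave a fully polynomial approximation scheme for bounded treewidth and domains; see also Mauá and de Campos (2012). It propagates sets of message vectors, rounds their entries on a geometric scale, and combines the sets in pairs. Its running time bound is a polynomial in $m/\epsilon$ and in the bit length of the input, with degrees that grow with the dimension of the messages. It does not give a dual representation. Bienstock and Muñoz (2018) give linear programs for polynomial optimization at bounded treewidth, with an error that scales with the coefficients.

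Several ingredients below have precedents. Discretized beliefs or messages serve as optimization variables in Weller and Jebara (2013) and Altarelli et al. (2014). Mean-preserving splitting of beliefs is used in repeated games (Aumann and Maschler, 1995) and in grid methods for partially observed control (Lovejoy, 1991). The exponent $(d-1)/2$ is familiar from the approximation of convex bodies (Dudley, 1974).

## 4 A LOCAL VARIATIONAL APPROACH

A *clamped belief* at $t$ is a distribution on $\Omega_t$ under which $x_{C_t\cap B}$ is constant. Let $\mathbb D_t$ be the set of clamped beliefs. Each has at most $d$ nonzero entries.

A *belief flow* $\gamma$ consists of a finitely supported distribution $\pi_t$ on each $\mathbb D_t$ and, for each child $s$ of each $t$, a finitely supported function $\gamma_s\ge0$ on $\mathbb D_t\times\mathbb D_s$. We require

$$\sum_g\gamma_s(g,h)=\pi_s(h)\quad\text{for all }h,\tag{4}$$

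$$\sum_h\gamma_s(g,h)\,h_{S_s}=\pi_t(g)\,g_{S_s}\quad\text{for all }g.\tag{5}$$

Summing the entries of (5) shows that $\gamma_s$ couples $\pi_t$ and $\pi_s$. Thus (5) is a martingale condition: given the parent's belief, the child's belief has the same separator marginal on average.

Let $\mathbb K$ be the set of flows, and define the linear functions

$$\tau_\alpha(\gamma)=\sum_g\pi_{t(\alpha)}(g)\,g_\alpha,\qquad 
\mathcal H(\gamma)=\sum_t\sum_g\pi_t(g)\Big[H(g)-\sum_{s\in\mathrm{ch}(t)}H(g_{S_s})\Big].$$

The free energy of a flow is $F(\gamma,\theta)=\langle\theta,\tau(\gamma)\rangle+\mathcal H(\gamma)$.

A flow also defines a Markov law on tuples $w=(w_t)$ of beliefs,

$$\Gamma(w)=\pi_r(w_r)\prod_{s\ne r}\frac{\gamma_s(w_{\mathrm{pa}(s)},w_s)}{\pi_{\mathrm{pa}(s)}(w_{\mathrm{pa}(s)})},$$

with $0/0=0$. If $\gamma_s(g,h)>0$, then (5) forces $\operatorname{supp}h_{S_s}\subseteq\operatorname{supp}g_{S_s}$. Hence the clamped values of any $w$ in the support of $\Gamma$ fit together into one configuration $x_B(w)$.

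For the finite version, fix $\epsilon\in(0,1]$ and put

$$N=\max\{2d^2,\lceil\sqrt{2dm/\epsilon}\,\rceil\}.$$

The grid $\mathbb G_t$ consists of the beliefs in $\mathbb D_t$ whose entries, with at most one exception, lie in $\{(k/N)^2:k=0,\dots,N\}$. For a child $s$ of $t$, call $(g,h)\in\mathbb G_t\times\mathbb G_s$ *near* if

$$\operatorname{supp}h_{S_s}\subseteq\operatorname{supp}g_{S_s}\quad\text{and}\quad\big\|\sqrt{g_{S_s}}-\sqrt{h_{S_s}}\big\|_2\le 2d^2/N.$$

Let $\mathbb K_\epsilon$ be the set of flows supported on the grids and on near pairs. It does not depend on $\theta$.

**Theorem 4.1.** *For every junction tree and every partition $V=A\cup B$, the following hold.*

(i) *We have $\tau(\mathbb K)=\mathbb M$. For all $\theta$ and all $\tau\in\mathbb M$,*

$$\Phi_{AB}(\theta)=\max_{\gamma\in\mathbb K}F(\gamma,\theta),\qquad \bar H(\tau)=\max_{\gamma\in\mathbb K:\ \tau(\gamma)=\tau}\mathcal H(\gamma).\tag{6}$$

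(ii) *The set $\mathbb K_\epsilon$ is a polytope with at most*

$$c_d\,mb\,(m/\epsilon)^{(d-1)/2}\tag{7}$$

*variables and constraints, and $\tau(\mathbb K_\epsilon)=\mathbb M$. Replacing $\mathbb K$ by $\mathbb K_\epsilon$ lowers each maximum in (6) by at most $\epsilon$.*

(iii) *Every flow satisfies $\log\mathbb E_\Gamma\exp Q(x_B(w);\theta)\ge F(\gamma,\theta)$. In particular, if $\gamma$ maximizes $F$ over $\mathbb K$, every draw $x_B(w)$ is a marginal MAP solution.*

*Proof.* **Step 1: from flows to distributions.** Given $\gamma\in\mathbb K$, we generate a pair $(w,x)$ from the root downward. Draw $w_r\sim\pi_r$ and then $x_{C_r}\sim w_r$.

Let $s$ be a child of $t$, write $S=S_s$, and suppose that $w_t=g$ and $x_{C_t}$ have been drawn. By the junction tree property, the variables in $C_s\setminus S$ have not yet been drawn. Draw $w_s=h$ and $x_{C_s\setminus S}$ with probability

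$$\frac{\gamma_s(g,h)\,h(x_{C_s})}{\pi_t(g)\,g_S(x_S)}.$$

The denominator is almost surely positive, and the probabilities sum to one by (5). Call the resulting law $P$. We claim that

$$P(w_t=g,\ x_{C_t})=\pi_t(g)\,g(x_{C_t})\quad\text{for all }t.\tag{8}$$

This holds at the root. If it holds at $t$, then

$$P(w_t=g,\ w_s=h,\ x_{C_s})=\gamma_s(g,h)\,h(x_{C_s});$$

when $\pi_t(g)g_S(x_S)=0$, both sides vanish by (5). Summing over $g$ and using (4) proves (8) at $s$.

By (8), the law of $x$ is supported on $\Omega$ and has marginals $\tau(\gamma)$. On the support of $P$ we have $x_B=x_B(w)$ and

$$P(w,x)=\Gamma(w)\,\frac{\prod_t w_t(x_{C_t})}{\prod_{s\ne r}(w_{\mathrm{pa}(s)})_{S_s}(x_{S_s})}.$$

Taking expected logarithms and using (8) gives

$$\mathcal H(\gamma)=\mathbb E_P\log\frac{\Gamma(w)}{P(w,x)}=H(x|w;P)-D(P_w\|\Gamma),\tag{9}$$

where $P_w$ is the law of $w$ under $P$. Since $x_B$ is a function of $w$,

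$$\mathcal H(\gamma)\le H(x|w;P)\le H(x_A|x_B;P)\le\bar H(\tau(\gamma)).\tag{10}$$

Moreover, (9) and Jensen's inequality give

$$F(\gamma,\theta)=\mathbb E_P\log\frac{\Gamma(w)\exp\theta(x)}{P(w,x)}\le\log\sum_w\Gamma(w)\exp Q(x_B(w);\theta).$$

Together with $Q\le\Phi_{AB}$, this proves (iii) once (i) is established.

**Step 2: rounding one belief.** We show that for each $\mu\in\mathbb D_t$ there is a random $h\in\mathbb G_t$ such that

$$\mathbb Eh=\mu,\qquad \mathbb EH(h)\ge H(\mu)-\epsilon/m,\qquad \|\sqrt h-\sqrt\mu\|_2\le 2d^2/N\ \text{ always}.\tag{11}$$

Zero entries stay zero. Index the other entries so that $\mu_0$ is largest; then $\mu_0\ge1/d$. For $j\neq0$, put $u=N\sqrt{\mu_j}$ and $k=\lfloor u\rfloor\le N-1$. Independently for each such $j$, choose $h_j\in\{k^2/N^2,(k+1)^2/N^2\}$ with mean $\mu_j$. Finally put $h_0=1-\sum_{j\ne0}h_j$.

For $j\ne0$ we have $|h_j-\mu_j|<2/N$. Hence $|h_0-\mu_0|\le2(d-1)/N<1/d$, so $h\in\mathbb G_t$. Clearly $\mathbb Eh=\mu$.

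For $j\ne0$,

$$N^4\operatorname{Var}h_j=(u^2-k^2)\big((k+1)^2-u^2\big)=u^2-\big(u^2-k(k+1)\big)^2\le N^2\mu_j.$$

By independence, $\operatorname{Var}h_0\le(1-\mu_0)/N^2\le(d-1)\mu_0/N^2$. Bounding KL divergence by $\chi^2$ divergence,

$$H(\mu)-\mathbb EH(h)=\mathbb ED(h\|\mu)\le\sum_j\frac{\operatorname{Var}h_j}{\mu_j}\le\frac{2(d-1)}{N^2}\le\frac\epsilon m.$$

Lastly,

$$\|\sqrt h-\sqrt\mu\|_2^2\le\frac{d-1}{N^2}+\frac{(h_0-\mu_0)^2}{\mu_0}\le\frac{(d-1)+4d(d-1)^2}{N^2}\le\frac{4d^4}{N^2}.$$

This proves (11). Write $\mathcal R(h|\mu)$ for the law of $h$.

**Step 3: from distributions to flows.** We show that for every $q$ there is a flow $\gamma\in\mathbb K_\epsilon$ with the same marginals and

$$\mathcal H(\gamma)\ge H(x_A|x_B;q)-\epsilon.\tag{12}$$

The set $\mathbb K_\epsilon$ is convex, and $\tau$ and $\mathcal H$ are linear. By conditioning on $x_B$ and averaging, we may therefore assume that $x_B$ is constant under $q$.

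We build the flow downward, maintaining

$$\sum_g\pi_t(g)\,g=q_{C_t}.\tag{13}$$

Start with $\pi_r=\mathcal R(\cdot|q_{C_r})$. For a child $s$ of $t$, with $S=S_s$, and each $g$ with $\pi_t(g)>0$, set

$$\mu^g(x_{C_s})=g_S(x_S)\,q(x_{C_s}|x_S),\qquad\gamma_s(g,h)=\pi_t(g)\,\mathcal R(h|\mu^g).$$

Define $\pi_s$ by (4).

By (13), the support of $g$ lies in that of $q_{C_t}$. So $\mu^g$ is well defined and its support lies in that of $q_{C_s}$, whence $\mu^g\in\mathbb D_s$. Its separator marginal is $g_S$, so unbiasedness gives (5). Unbiasedness also gives (13) at $s$, because $\sum_g\pi_t(g)\mu^g=q_{C_s}$. All pairs used are near: rounding does not enlarge supports, and marginalization does not increase the Hellinger distance in (11).

The quantity

$$H(\mu^g)-H(g_S)=\sum_{x_S}g_S(x_S)\,H\big(q_{C_s}(\cdot|x_S)\big)$$

is linear in $g$. Therefore (11) and (13) give

$$\sum_h\pi_s(h)H(h)-\sum_g\pi_t(g)H(g_S)\ge H(x_{C_s}|x_S;q)-\epsilon/m.$$

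Add these inequalities and the corresponding one at the root. The chain rule yields

$$\mathcal H(\gamma)\ge\sum_tH(x_{C_t}|x_{S_t};q)-\epsilon\ge H(q)-\epsilon,$$

which is (12). Without rounding, the same construction gives a flow in $\mathbb K$ that satisfies (12) with no loss.

Now take $q$ to be a maximizer in (2). Together with (10) and (3), this proves (i) and all of (ii) except the size bound.

**Step 4: counting.** We have $|\mathbb G_t|\le bd(N+1)^{d-1}$. On each edge of the tree, one of the two bags equals the separator. Fix the belief in the other bag, with separator marginal $\nu$.

A near partner has the same clamped values as $\nu$. There are at most $d$ choices for its exceptional entry. Each remaining entry $(k/N)^2$ satisfies $|k-N\sqrt{\nu_j}|\le2d^2$. So there are at most $d(4d^2+1)^{d-1}$ partners.

Each instance of (5) has at most $d$ nontrivial coordinates. Since $N+1\le c_d\sqrt{m/\epsilon}$, the bound (7) follows. □

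The rounding preserves the marginals exactly and loses only entropy, which is why the error does not depend on $\theta$. The grids are not closed under marginalization, which is why (5) asks only for agreement on average. Identity (9) shows that this weaker constraint cannot overstate the entropy.

When $A=\emptyset$, (6) is the usual junction tree linear program for MAP. In general, the entropy in (1) is at most $\bar H$, with equality whenever $x_B$ is clamped. Conditioning a maximizer in (2) on $x_B$ then shows that $\bar H$ is the concave envelope of that entropy. Theorem 4.1 is thus a local description of the exact convexification of (1).

**Pairwise trees.** On a forest whose sum variables have at most $\kappa$ states, the node and edge bags have $d\le\kappa^2$. The exponent in (7) is then at most $3/2$ for binary sum variables. It is $(\kappa-1)/2$ if no two sum nodes are adjacent. Hard constraints make it linear in $\kappa$ on every forest.

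**Corollary 4.2.** *Let $G$ be a forest on $n$ nodes, with at most $\kappa$ states per sum node and $\kappa'$ states per max node. The conclusions of Theorem 4.1(ii) hold for a polytope of size at most $c_\kappa\,n\kappa'^2(n/\epsilon)^\kappa$.*

*Proof.* For each edge $(ij)$ between sum nodes, list $\mathcal X_i\times\mathcal X_j$ as $e_1,\dots,e_R$. Replace the edge by a path through new sum variables $u_0,\dots,u_R$ with values in the disjoint union $\mathcal X_i\sqcup\mathcal X_j$. Require $u_0=x_i$ and $u_R=x_j$. For each $l$, require either $u_l=u_{l-1}$ or $(u_{l-1},u_l)=e_l$. Give the latter configuration the potential $\theta_{ij}(e_l)$, and the others potential zero.

Every pair $(x_i,x_j)$ has exactly one allowed extension. So distributions on the two models correspond bijectively and have the same conditional entropy, and $\tau_{ij}(e_l)$ is the probability of a jump at step $l$.

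Use node and edge bags, joining the components through an empty bag. Then $d\le2\kappa+1$, $b\le\kappa'^2$ and $m=O(\kappa^2n)$. Apply Theorem 4.1 and project to the original marginals. □

## 5 MESSAGE PASSING ON BELIEFS

The program over $\mathbb K_\epsilon$ can be solved from the leaves upward. For $g\in\mathbb G_t$, define

$$f_t(g)=\langle\theta_t,g\rangle+H(g)+\sum_{s\in\mathrm{ch}(t)}\big[m_{s\to t}(g)-H(g_{S_s})\big],$$

$$m_{s\to t}(g)=\max\Big\{\sum_h\lambda(h)f_s(h):\ \lambda\ge0,\ \sum_h\lambda(h)\,h_{S_s}=g_{S_s}\Big\}.\tag{14}$$

Here $h$ ranges over the near partners of $g$ with finite $f_s(h)$, and an infeasible maximum is $-\infty$. We take the tables $\theta_t$ as input and count operations on real numbers, including $\exp$, $\log$ and rounding.

**Theorem 5.1.** *We have $\max_gf_r(g)=\max_{\gamma\in\mathbb K_\epsilon}F(\gamma,\theta)$. This value, and a configuration with $Q(x_B;\theta)\ge\Phi_{AB}(\theta)-\epsilon$, can be computed deterministically in $c_d\,mb\,(m/\epsilon)^{(d-1)/2}$ operations, regardless of the magnitudes of the potentials.*

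*Proof.* A flow in $\mathbb K_\epsilon$ is specified by $\pi_r$ and the transition laws $\lambda_s(h|g)=\gamma_s(g,h)/\pi_t(g)$ at the beliefs it reaches. These laws can be chosen separately, subject to the constraints in (14). The objective is the $\Gamma$-expectation of a sum of one term per bag. By induction from the leaves, $f_t(g)$ is the largest expected contribution of the subtree at $t$, given $w_t=g$. This proves the first claim.

Each program (14) has at most $d$ equality constraints. Linear programming in fixed dimension (Megiddo, 1984), applied to its dual, solves it in time linear in the number of partners. Step 4 above bounds the total.

To decode, fix a maximizing $w_r$ and optimal transitions. For beliefs with finite $f_t(g)$, compute upward

$$v_{t,g}(x_{C_t})=\exp\theta_t(x_{C_t})\prod_{s\in\mathrm{ch}(t)}\ \sum_h\lambda_s(h|g)\sum_{x_{C_s\setminus S_s}}v_{s,h}(x_{C_s})$$

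on the at most $d$ allowed configurations that have the clamped values of $g$. Set $v_{t,g}=0$ elsewhere. The entries of $v_{r,w_r}$ sum to $\mathbb E_\Gamma\exp Q$, which is at least $\exp(\Phi_{AB}-\epsilon)$ by Theorem 4.1.

Now fix the beliefs in depth-first order. On reaching $s$, the conditional expectation of $\exp Q$ has the form

$$\sum_h\lambda_s(h|w_{\mathrm{pa}(s)})\sum_{x_{C_s}}u_s(x_{S_s})\,v_{s,h}(x_{C_s}),$$

where $u_s$ is the sum-product message from outside the subtree at $s$. Choose an $h$ of positive weight that maximizes the inner sum. The conditional expectation does not decrease, so the final configuration has $Q\ge\Phi_{AB}-\epsilon$.

The message $u_s$ is computed from the parent's table and incoming message, the final messages of earlier siblings, and the averaged messages of later siblings. With prefix and suffix products, these messages cost $c_d\,m$ operations in total. □

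## 6 OPTIMALITY OF THE EXPONENT

Both lower bounds use a star in which one sum variable forces its max neighbors to agree on $k=d-1$ numbers.

Fix integers $2\le\ell\le k$ and $L\ge2$, and write $[k]=\{1,\dots,k\}$. The center is a sum variable $x_0\in[k+1]$. For each $\ell$-subset $I\subseteq[k]$ there is a max leaf $z^I\in[L]^I$. Each coordinate $i$ thus has $\nu=\binom{k-1}{\ell-1}$ copies $z_i^I$. Call $x_B$ *consistent* if all copies of each coordinate agree, and in that case identify it with $z\in[L]^k$. The edge potentials are

$$\theta^0_I(x_0,z^I)=\frac1\nu\sum_{i\in I}\Big[\mathbf 1(x_0=i)\log\frac{z^I_i}{2L}+\mathbf 1(x_0>i)\log\Big(1-\frac{z^I_i}{2L}\Big)\Big].$$

**Lemma 6.1.** *Let $\Delta=1/(2^{k+2}\nu L^2)$. Then $Q(x_B;\theta^0)=0$ if $x_B$ is consistent, and $Q(x_B;\theta^0)\le-\Delta$ otherwise.*

*Proof.* Let $\sigma_i$ and $\bar\sigma_i$ be the geometric means, over $I\ni i$, of $z_i^I/(2L)$ and $1-z_i^I/(2L)$. Then

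$$\exp Q=\sum_{i\le k}\sigma_i\prod_{j<i}\bar\sigma_j+\prod_{j\le k}\bar\sigma_j,\qquad 1-\exp Q=\sum_{i\le k}(1-\sigma_i-\bar\sigma_i)\prod_{j<i}\bar\sigma_j.$$

By the AM–GM inequality, each term of the last sum is nonnegative. It is zero when the copies of coordinate $i$ agree.

Suppose two copies give different values $p,p'$ of $z_i^I/(2L)$. Replacing both by $\sqrt{pp'}$ preserves the geometric mean and lowers the arithmetic mean by $(\sqrt p-\sqrt{p'})^2/\nu\ge1/(8\nu L^2)$. Hence $1-\sigma_i-\bar\sigma_i\ge1/(8\nu L^2)$. Every $\bar\sigma_j$ is at least $1/2$, so $1-\exp Q\ge\Delta$ and $Q\le-\Delta$. □

### 6.1 LINEAR PROGRAMS

An *$\epsilon$-accurate linear dual* is a polyhedron $\mathbb P$, with affine maps $\tau$ and $\mathcal H$, such that

$$\Big|\max_{\xi\in\mathbb P}\{\langle\theta,\tau(\xi)\rangle+\mathcal H(\xi)\}-\Phi_{AB}(\theta)\Big|\le\epsilon\quad\text{for all }\theta.$$

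It need not be local or efficiently constructible.

**Theorem 6.2.** *Let $d\ge3$, $n\ge1$ and $\epsilon\in(0,1]$, with $n/\epsilon$ sufficiently large in terms of $d$. There is a forest of $n$ stars, having a junction tree with parameters $d$, $m\le d^2n$ and $b\le n/\epsilon$, on which every $\epsilon$-accurate linear dual has at least*

$$\frac1{c_d}\left(\frac{n/\epsilon}{\log^2(n/\epsilon)}\right)^{(d-1)/2}$$

*inequalities.*

The proof reduces to a nonnegative rank bound, as in Yannakakis (1991), for the quadratic function used by Fiorini et al. (2015). Its last two steps adapt the junta method of Chan et al. (2016) and Lee et al. (2015), with a form of the lemma of Chang (2002).

*Proof.* **Step 1: one star.** Put $\delta=\epsilon/n$, $\ell=2$ and $L=\lfloor(2^{k+4}k^3\delta)^{-1/2}\rfloor$. Take $n$ disjoint copies of the star. The center bags, the edge bags and an empty root give the stated parameters.

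Using equal potentials on all copies and dividing the objective by $n$ yields a $\delta$-accurate dual for one star, on the same polyhedron. Let it have $R$ inequalities.

The function $\hat H(\tau)=\sup\{\mathcal H(\xi):\xi\in\mathbb P,\ \tau(\xi)=\tau\}$ is proper, polyhedral and concave. By conjugate duality and (3), $|\hat H-\bar H|\le\delta$ on $\mathbb M$. The supremum is attained there, since it is the finite value of a linear program.

For $z\in[L]^k$, let $\tau^z$ be the marginals of $p(\cdot|x_B=z;\theta^0)$. Lemma 6.1 gives $\langle\theta^0,\tau^z\rangle+\bar H(\tau^z)=0$. So there is $\xi_z\in\mathbb P$ with

$$\tau(\xi_z)=\tau^z,\qquad|\langle\theta^0,\tau^z\rangle+\mathcal H(\xi_z)|\le\delta.$$

**Step 2: a nonnegative factorization.** For $\beta\in\{0,1\}^k$, let

$$\phi(\beta)=\Big(1-\sum_i\beta_i\Big)^2=\sum_{i<j}\psi(\beta_i,\beta_j),\qquad\psi(u,v)=\binom k2^{-1}-\frac{u+v}{k-1}+2uv.$$

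For $y\in\{0,1\}^{[k]\times[L]}$, write $y_z=(y_{i,z_i})_{i\le k}$. Put $\eta=\Delta/k$. Obtain $\theta^y$ from $\theta^0$ by subtracting $\eta\,\psi(y_{i,z_i^I},y_{j,z_j^I})$ at each leaf $I=\{i,j\}$.

The $\psi$ terms sum to $\phi(y_z)\ge0$ at a consistent configuration, and to at least $-k$ at any configuration. By Lemma 6.1, $\Phi_{AB}(\theta^y)\le0$. Thus the affine function

$$\xi\mapsto\eta^{-1}\big[\delta-\langle\theta^y,\tau(\xi)\rangle-\mathcal H(\xi)\big]$$

is nonnegative on $\mathbb P$. At $\xi_z$ it equals $\phi(y_z)+\zeta_z$, where $\zeta_z$ does not depend on $y$ and $0\le\zeta_z\le2\delta/\eta\le1/(2k)$.

By Farkas' lemma, on $\mathbb P$ this function is a nonnegative combination of the $R$ slacks and the constant one. Hence

$$\phi(y_z)+\zeta_z=\sum_j\lambda_j(y)\,s_j(z),\qquad\lambda_j,s_j\ge0,\tag{15}$$

with at most $R+1$ terms. Let $y$ be uniformly distributed. Discard the terms with $\lambda_j\equiv0$ and rescale so that $\mathbb E\lambda_j=1$. Averaging (15) gives $\sum_js_j(z)\le k^2$.

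**Step 3: every $z$ is covered by some term.** Put $M=2^{k+2}(R+1)$ and $U=\{y:\lambda_j(y)\le M\text{ for all }j\}$. Markov's inequality gives $\Pr(U^c)\le2^{-k-2}$. Let $f_j=\lambda_j\mathbf 1_U$. With $\mathbf e_i$ the unit vectors, define

$$\Lambda_z(f)=\sum_{i\le k}\mathbb E[f\mid y_z=\mathbf e_i]-\mathbb E[f\mid y_z=0].$$

Since $\phi(\mathbf e_i)=0$ and $\phi(0)=1$, (15) gives

$$\sum_js_j(z)\Lambda_z(f_j)\le k\zeta_z-\Pr(U\mid y_z=0)\le\tfrac12-\tfrac34=-\tfrac14.$$

So for each $z$, some $j$ has $\Lambda_z(f_j)\le-1/(4k^2)$.

For $W\subseteq[k]\times[L]$, let $\chi_W(y)=(-1)^{\sum_{a\in W}y_a}$ and $\hat f(W)=\mathbb E[f\chi_W]$. Put $\omega=2^{-k-3}k^{-2}$. Let $J_j$ be the union of all $W$ with $|W|\le k$ and $|\hat f_j(W)|\ge\omega$.

Write $Z=\{(i,z_i):i\le k\}$. If some $(i,z_i)\notin J_j$, then, because $f_j\ge0$,

$$\Lambda_z(f_j)\ge\mathbb E[f_j\mid y_z=\mathbf e_i]-\mathbb E[f_j\mid y_z=0]=-2\sum_{W\subseteq Z,\ W\ni(i,z_i)}\hat f_j(W)\ge-2^k\omega=-\frac1{8k^2}.$$

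Every $Z$ therefore lies in some $J_j$, and so

$$L^k\le\sum_j|J_j|^k.\tag{16}$$

**Step 4: each $J_j$ is small.** Suppose $J_j\neq\emptyset$. Cover it greedily by sets $W_1,\dots,W_u$ from its definition, each containing an element that lies in no earlier set. Then $|J_j|\le ku$. No nonempty product of the $\chi_{W_a}$ is constant, so they are independent uniform signs.

Let $X=\sum_a\operatorname{sign}(\hat f_j(W_a))\chi_{W_a}$. Using $0\le f_j\le M$, $\mathbb Ef_j\le1$ and Hoeffding's inequality,

$$u\omega\le\mathbb E[f_jX]\le\frac{u\omega}2+uM\Pr\Big(X>\frac{u\omega}2\Big)\le\frac{u\omega}2+uM\exp(-u\omega^2/8).$$

Thus $u\le8\omega^{-2}\log(2M/\omega)$, and $|J_j|\le c_d\log(R+2)$.

By (16), $L^k\le(R+1)(c_d\log(R+2))^k$. For large $L$ this implies $R\ge(L/\log L)^k/c_d$, which is the claimed bound. □

The factor $(m/\epsilon)^{(d-1)/2}$ in (7) is therefore necessary, up to logarithms. On these instances the remaining factor $mb$ is $O_d(n^2/\epsilon)$, a polynomial whose degree does not depend on $d$.

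### 6.2 GENERAL ALGORITHMS

The strong exponential time hypothesis (SETH; Impagliazzo and Paturi, 2001) states that there is no $c<1$ such that, for every $\ell$, satisfiability of $\ell$-CNF formulas on $n$ variables can be decided in time $O(2^{cn})$.

**Theorem 6.3.** *Assume SETH. There are no constants $0\le a<1/2$ and $C\ge1$ such that, for every $d$, $\Phi_{AB}$ can be approximated within $\epsilon$ on stars in time $c_d\,(\text{input length})^C(m/\epsilon)^{ad}$.*

*Proof.* Split the variables of an $\ell$-CNF formula into $k\ge\ell$ blocks of size $\lceil n/k\rceil$, padding if necessary. Identify the assignments to a block with $[L]$, where $L=2^{\lceil n/k\rceil}$. Assign each clause to an $\ell$-set $I$ containing its blocks. Subtract $\Delta$ from $\theta_I^0$ wherever $z^I$ violates a clause assigned to $I$.

By Lemma 6.1, $\Phi_{AB}=0$ if the formula is satisfiable, and $\Phi_{AB}\le-\Delta$ otherwise. Round the potentials to $O_k(\log L)$ bits, so that $\Phi_{AB}$ changes by at most $\Delta/8$. Accuracy $\epsilon=\Delta/4$ then decides satisfiability.

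Here $m=O_k(1)$ and $d=k+1$, so the total time is $L^{C\ell+2a(k+1)}\operatorname{poly}(n)$ for fixed $k$. The ratio $(C\ell+2a(k+1))/k$ tends to $2a$ as $k\to\infty$. Any $c\in(2a,1)$ would therefore work for every $\ell$, contradicting SETH. □

## 7 CONNECTIONS TO TREE-REWEIGHTED BOUNDS

Consider a pairwise model on an arbitrary graph $G$, without hard constraints. A *parent map* $\varphi$ assigns to each sum node either one neighbor or nothing, and has no directed cycles. Its edges form a forest. Put

$$H_\varphi(\tau)=\sum_{i\in A}H(x_i|x_{\varphi(i)};\tau).$$

For parent maps $\varphi_1,\dots,\varphi_J$ and probabilities $\rho_1,\dots,\rho_J$, consider

$$\Phi_{par}(\theta)=\max_{\tau\in\mathbb L(G)}\Big\{\langle\theta,\tau\rangle+\sum_j\rho_jH_{\varphi_j}(\tau)\Big\}.$$

The TRW bound of Liu and Ihler has this form. It uses subtrees in which each component of sum nodes has at most one edge to $B$. Orient each component toward that edge, or toward any root if there is none.

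On pairwise models, the bound of Ping et al. (2015, Theorem 4.2) also has this form. For each sum node, its entropy is a convex combination of the marginal entropy and the entropies conditional on single neighbors later in an elimination order. Choose parents with these probabilities, using one common uniform random number. This gives at most $|E|+1$ parent maps.

Theorem 4.1 makes arbitrary spanning trees available. Extend the forest of each $\varphi_j$ to a maximal forest $G_j$ of $G$, and let $\bar H_j$ be the entropy (2) for $G_j$. It is defined on all of $\mathbb L(G)$. Set

$$\Phi_{flow}(\theta)=\max_{\tau\in\mathbb L(G)}\Big\{\langle\theta,\tau\rangle+\sum_j\rho_j\bar H_j(\tau)\Big\}.$$

**Theorem 7.1.** *We have $\Phi_{AB}\le\Phi_{flow}\le\Phi_{par}$, and $\Phi_{flow}=\Phi_{AB}$ whenever $G$ is a forest. If the sum variables have boundedly many states, a linear program of size polynomial in the model size, $J$ and $1/\epsilon$ has value in $[\Phi_{flow}-\epsilon,\Phi_{flow}]$.*

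*Proof.* Dropping marginal constraints in (2) gives $\bar H\le\bar H_j$ on $\mathbb M\subseteq\mathbb L(G)$. With (3), this proves the first inequality. If $G$ is a forest, then $G_j=G$ and $\mathbb L(G)=\mathbb M$, so equality holds.

For the second inequality, let $q$ match $\tau$ on $G_j$. Apply the chain rule with parents before children, and drop all conditioning except on the parent. This gives $H(x_A|x_B;q)\le H_{\varphi_j}(\tau)$, hence $\bar H_j\le H_{\varphi_j}$.

For the linear program, take the polytope of Corollary 4.2 for each $G_j$. Require its marginals to agree with $\tau$, and replace $\bar H_j$ by its linear entropy $\mathcal H$. The corollary bounds the loss by $\epsilon$ at every $\tau$. □

## 8 EXAMPLES

Both examples use the binary path $x_1-x_0-x_2$ with $A=\{0\}$. Let $H_2$ be the binary entropy function.

**The objective in (1) is not concave.** Let $\tau'$ clamp $x_1=x_2=0$ and give $x_0=1$ probability $1/4$. Let $\tau''$ clamp $x_1=x_2=1$ and give $x_0=1$ probability $3/4$. Both have conditional entropy $H_2(1/4)>0.56$.

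At their midpoint, $q_\tau$ makes $x_0$ uniform, and each leaf independently equals $x_0$ with probability $3/4$. Its conditional entropy is

$$\tfrac58H_2(1/10)+\tfrac38\log2<0.47.$$

The concavity noted by Liu and Ihler (2013, Remark 4) therefore holds in the joint distribution, but not in the marginals.

**The improvement in Theorem 7.1 can be linear in the size of the model.** Let $\theta_{0j}=\frac12\log P_j(x_0|x_j)$, where $P_1(1|\cdot)=(1/4,\,2/3)$ and $P_2(1|\cdot)=(3/4,\,1/3)$. Checking the four values of $x_B$ gives

$$\Phi_{AB}=\log\big(\sqrt{1/2}+\sqrt{1/12}\big)<-0.004.$$

Give each leaf the marginal $(2/5,\,3/5)$, and use $P_j$ as the conditional on its edge. Both edges make $x_0$ uniform, so this defines $\tau\in\mathbb L(G)$. Both conditional entropies equal $c=\frac25H_2(1/4)+\frac35H_2(1/3)$, and $\langle\theta,\tau\rangle=-c$. Every parent map has $H_\varphi(\tau)\ge c$, so $\Phi_{par}\ge0$.

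On $n$ disjoint copies, the TRW and decomposition bounds thus err by more than $0.004\,n$ for every choice of weights, while $\Phi_{flow}$ is exact.

## 9 CONCLUSION

Marginal MAP has an exact linear dual that is local on any junction tree. A fixed finite part of this dual approximates both the value and its conjugate uniformly. It can be solved and decoded by message passing, and its exponent is optimal among linear programs up to an additive constant.

The size is exponential in $d$, so the method is efficient only when each bag has few sum configurations; Section 6 shows that this is unavoidable in the worst case. Two gaps remain. The lower bound does not account for the factor $mb$ in (7). Also, for pairwise trees with $\kappa$ states per sum node, we have placed the leading term of the best exponent only between $\kappa/2$ and $\kappa$.

## References

Altarelli, F., Braunstein, A., Dall'Asta, L., Wakeling, J. R., and Zecchina, R. (2014). Containing epidemic outbreaks by message-passing techniques. *Physical Review X*, 4.

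Aumann, R. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Bienstock, D. and Muñoz, G. (2018). LP formulations for polynomial optimization problems. *SIAM J. Optimization*, 28.

Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 63.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.*, 113.

de Campos, C. P. (2011). New complexity results for MAP in Bayesian networks. *IJCAI*. See also arXiv:1007.3884.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approximation Theory*, 10.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *J. Computer and System Sciences*, 62.

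Lee, J. R., Raghavendra, P., and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.

Liu, Q. and Ihler, A. (2011). Variational algorithms for marginal MAP. *UAI*. arXiv:1202.3742.

Liu, Q. and Ihler, A. (2013). Variational algorithms for marginal MAP. *JMLR*, 14. arXiv:1302.6584.

Lovejoy, W. S. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39.

Mauá, D. D. and de Campos, C. P. (2012). Anytime marginal MAP inference. *ICML*. arXiv:1206.6424.

Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *J. ACM*, 31.

Ping, W., Liu, Q., and Ihler, A. (2015). Decomposition bounds for marginal MAP. *NIPS*. arXiv:1511.02619.

Wainwright, M. J. and Jordan, M. I. (2008). Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1.

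Weller, A. and Jebara, T. (2013). Bethe bounds and approximating the global optimum. *AISTATS*. arXiv:1301.0015.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Computer and System Sciences*, 43.
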